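# TREND-PROOF RANDOMIZED-ADAPTIVE DESIGNS

Claude

*Autonomous unpublished manuscript*

A drift in the patient population can inflate the type I error of the ordinary chi-square test after response-adaptive randomization. We determine when the design alone can prevent this. The results are asymptotic, and concern immediately observed exponential family responses and smooth targets that treat the arms symmetrically. A design that keeps following its target under piecewise Lipschitz trends, in the sense of Hájek regularity, can preserve the level under all of them if and only if the target satisfies an explicit inequality involving its Cramér–Rao bound. When the inequality holds, one randomized design attains the Cramér–Rao bound under all these trends and makes the test valid by randomization alone, for every bounded, nondegenerate sequence of responses. The urn allocation never satisfies the inequality. For binary responses, among allocations proportional to a weight that satisfy it on the whole range, the weight $(1+\sqrt{1-p})^{-2}$ gives the fewest failures. Finally, every smooth target has a design that is efficient in the absence of a trend and keeps the usual confidence intervals valid for arbitrary bounded, nondegenerate potential outcomes.

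*AMS 2020 subject classifications.* Primary 62L05, 62G10; secondary 60F05.
*Key words and phrases.* Accidental bias, biased coin design, clinical trial, Cramér–Rao bound, patient drift, type I error.

**1. Introduction.** Complete randomization justifies the standard comparison of treatments whatever the order in which patients arrive. Response-adaptive randomization puts this guarantee at risk. If prognosis and allocation probabilities both change during recruitment, time is confounded with treatment. This is one of the main objections to using such designs [Thall, Fox and Wathen (2015), Proschan and Evans (2020)]; see Robertson et al. (2023) for a review.

The optimality theory of adaptive designs assumes a stable population. Hu, Rosenberger and Zhang (2006) found a Cramér–Rao bound for the allocation variance. Hu, Zhang and He (2009) attained it for any smooth target with their efficient randomized-adaptive design (ERADE), a generalization of the biased coin of Efron (1971). Efficient designs are now known for several treatments [Alkhnefr, Hu and Zhai (2025), Yagouti, Degenne and Kaufmann (2026)], for grouped and delayed responses [Zhang and Zhang (2026)], and with minimal selection bias [Zhang (2026)]. Efron also asked how well his coin protects an unadjusted comparison against an overlooked nuisance factor. He called this accidental bias. The corresponding question for efficient response-adaptive designs is our subject.

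Most remedies for a trend change the analysis. Karrison, Huo and Chappell (2003) stratified by stage, and Simon and Simon (2011) used rerandomization tests. Duan and Hu (2009) studied the doubly adaptive biased coin under heterogeneity that vanishes in the limit. The closest work is that of Villar, Bowden and Wason (2018), who asked how patient benefit can be combined with robustness to trends. In their simulations some rules inflated the error severely and others hardly at all. We know of no theorem that says how much adaptation is compatible with the unadjusted test.

In this paper, we give the exact boundary for exponential family responses and smooth symmetric targets. We first consider all designs that follow their target under a trend. Roughly, these give the patients of each period their desired allocation, also for treatment effects of order $n^{-1/2}$. Among them, efficient designs have the smallest limiting type I error (Theorem 2.1). Thus allocation variability, which affects power only at higher order in a stable population, affects the level at first order under drift.

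We then construct a design whose randomization justifies the chi-square test for every bounded, nondegenerate response sequence. It follows its target efficiently under exactly those null trends for which this is compatible with validity at every stage of the trial (Theorem 2.2). Together, these results give a necessary and sufficient condition on the target (Theorem 2.3).

The lower bound treats accidental bias as a regular estimator and uses the convolution argument of Hájek (1970), in the characteristic function form due to Bickel. For the construction, we make the test statistic asymptotically linear in the randomization errors. The design can then compute the randomization variance as the trial proceeds, and stop adapting when it begins to exceed its nominal value. This last step uses the familiar fact that a constant allocation ratio causes no confounding.

Section 2 contains the design and the main theorems. Section 3 derives optimal allocations, Section 4 treats estimation, and Section 5 discusses limitations. All proofs are in the Appendix.

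**2. Trend-proof designs.** We begin with the model and the test.

*General framework.* There are $K\ge2$ treatments and $n$ patients, each of whom responds before the next is assigned. The assignment $X_i$ is one of the unit vectors $e_1,\dots,e_K$. A design specifies the law of $X_i$ given the past, and may depend on $n$. The response of patient $i$ is summarized by $\xi_i\in\mathbb R^d$. The outcome to be compared is $Y_i=\iota'\xi_i$, for a fixed $\iota\ne0$. Put
$$u=(1/K,\dots,1/K)',\qquad \Gamma=\operatorname{diag}(u)-uu',\qquad \ell=\log n .$$

CONDITION A. The response model is a minimal regular exponential family with sufficient statistic $\xi$. The parameter $\theta=E\xi$ ranges over an open convex subset $\Theta$ of the mean-value space.

CONDITION B. The target $\rho:\Theta^K\to(0,1)^K$ has coordinates summing to one and is three times continuously differentiable. It is symmetric: permuting its arguments permutes its coordinates in the same way.

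Write $V(\theta)=\operatorname{Var}\xi$, $\mu(\theta)=EY$ and $v(\theta)=\operatorname{Var}Y$. With $\partial_k\rho=\partial\rho/\partial\theta_k'$, the Cramér–Rao bound for the allocation is
$$\Sigma(\theta_1,\dots,\theta_K)=\sum_k\rho_k^{-1}\,\partial_k\rho\,V(\theta_k)\,(\partial_k\rho)' .$$
By symmetry, there is a vector $a(\theta)\in\mathbb R^d$ such that
$$\partial_k\rho(\theta,\dots,\theta)=K^{-1}(e_k-u)a(\theta)'.\tag{2.1}$$
A *weight target* has the form $\rho_k=w(\theta_k)/\sum_lw(\theta_l)$, and then $a=\nabla\log w$. Define
$$b(\theta)=a'V\iota,\qquad s(\theta)=a'Va .$$
Then $\Sigma(\theta,\dots,\theta)=s(\theta)\Gamma$. So $s$ is the ratio of the Cramér–Rao bound to the allocation variance of complete randomization.

Let $\mathcal P$ denote the right-continuous functions on $[0,1]$ that are Lipschitz on each of finitely many intervals partitioning $[0,1]$. A *trend* is a function $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in\mathcal P$ with values in a compact subset of $\Theta^K$. Given the past and $X_i=e_k$, the response $\xi_i$ has parameter $\theta_k(i/n)$. A trend is *null* if all the $\theta_k$ equal one function $\theta$.

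DEFINITION 2.1. A design *follows* $\rho$ at the trend $\boldsymbol\theta$ if, for each real $f\in\mathcal P$,
$$A_n(f)=n^{-1/2}\sum_{i=1}^nf(i/n)\{X_i-\rho(\boldsymbol\theta^n(i/n))\}$$
has a limit law under $\boldsymbol\theta^n=\boldsymbol\theta+h/\sqrt n$ that is the same for all $h\in\mathcal P$. The design is *efficient* at $\boldsymbol\theta$ if this law is $N(0,\int_0^1f^2\,\Sigma(\boldsymbol\theta))$.

For a constant trend and $f=1$, this is the limit attained by the ERADE. The perturbations $h$ exclude designs that ignore effects of order $n^{-1/2}$, which is the size for which trials are powered.

Among the first $m$ patients, let $N_{m,k}$ and $\bar Y_{m,k}$ be the size and mean outcome of arm $k$. Let $\bar Y_m$ be the overall mean and $\hat\sigma_m^2=m^{-1}\sum_{i\le m}(Y_i-\bar Y_m)^2$. The ordinary test rejects when
$$T_m=\sum_kN_{m,k}(\bar Y_{m,k}-\bar Y_m)^2/\hat\sigma_m^2$$
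exceeds the upper $\alpha$ point $c_\alpha$ of $\chi^2_{K-1}$. We set $T_m=0$ when it is undefined. For binary responses, $T_m$ is Pearson's statistic.

DEFINITION 2.2. A design is *valid by randomization* if, for all $t\in(0,1]$, $c_0>0$ and $\alpha\in(0,1)$,
$$\limsup_{n\to\infty}\ \sup P(T_{\lfloor nt\rfloor}>c_\alpha)\le\alpha .$$
The supremum is over all fixed sequences $\xi_1,\dots,\xi_n$, unaffected by treatment, with $\max_i|\xi_i|\le\ell^2$ and $\hat\sigma^2_{\lfloor nt\rfloor}\ge c_0$.

No model and no smoothness in time are assumed in Definition 2.2. Only the assignments are random.

*The basic rule.* Let $L=\lfloor n^{2/5}\rfloor$ and $J=\lfloor n/L\rfloor$. Divide the patients into consecutive groups $B_1,\dots,B_J$ of size $L$ and a remainder $B_{J+1}$. Patients in $B_j$ are assigned independently with probability vector $\pi_j$, starting from $\pi_1=u$.

Within $B_j$, let $n_j=(n_{j,k})$ be the arm sizes, $\hat{\boldsymbol\theta}_j=(\hat\theta_{j,k})$ the arm means of $\xi$, and $\bar\theta_j$ the pooled mean. For a $d\times d$ matrix $C$, write $\partial_k\partial_l\rho[C]=\sum_{x,y}C_{xy}\,\partial^2\rho/\partial\theta_{k,x}\partial\theta_{l,y}$. Set
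$$\tilde\rho_j=\rho(\hat{\boldsymbol\theta}_j)-\sum_k\frac{\partial_k\partial_k\rho(\hat{\boldsymbol\theta}_j)[V(\hat\theta_{j,k})]}{2n_{j,k}},\qquad M_j=n_j-L\pi_j,\qquad \pi_{j+1}=\tilde\rho_j-\frac{M_j}{L}.\tag{2.2}$$
If this is undefined or has a coordinate below $1/\ell$, use the default $\pi_{j+1}=u$. Each group therefore aims at a bias-corrected estimate of the target and cancels the randomization error of its predecessor.

*The guarded design.* For $i\in B_j$, put $\phi_i=a(\bar\theta_j)'(\xi_i-\bar\theta_j)$. Define
$$\hat b_j=\frac1L\sum_{i\in B_j}\phi_iY_i,\qquad \hat s_j=\frac1L\sum_{i\in B_j}\phi_i^2,\qquad g_{j,r}=\iota'\bar\theta_j-\bar Y_{rL},$$
$$\Delta_r=L\sum_{j<r}\{2(\hat b_j-g_{j,r})g_{j+1,r}+(\hat s_j+1)g_{j+1,r}^2\}.\tag{2.3}$$
The quantity $\Delta_r$ will turn out to be the excess of the randomization variance over its nominal value.

Choose compact sets $\Theta_n$ that eventually contain each compact subset of $\Theta$. Let them grow so slowly that their closed $1/\ell$-neighborhoods lie in $\Theta$, and that $V$, its first derivatives and the first three derivatives of $\rho$ are bounded by $\ell$ for arguments in these neighborhoods. Call $B_j$ *quiet* if every arm is represented in it and $\max_k|\hat\theta_{j,k}-\bar\theta_j|\le L^{-1/4}$.

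The guarded design uses (2.2) until the first $r\le J$ for which
$$B_1,\dots,B_r\text{ are all quiet, and either }\ \bar\theta_r\notin\Theta_n\ \text{ or }\ \Delta_r>n/\ell.\tag{2.4}$$
After such an *alarm*, all remaining patients are assigned independently with probability vector $r^{-1}\sum_{j\le r}\pi_j$.

*Main results.* For a null trend $\theta$ and $0<t\le1$, regard $\mu,v,b,s$ as functions of time through $\theta$. Let $\bar\mu_t=t^{-1}\int_0^t\mu$, and define
$$S(t)=\int_0^t\{v+(\mu-\bar\mu_t)^2\},\qquad \Lambda_\theta(t)=\int_0^t\{2b(\mu-\bar\mu_t)+(s-1)(\mu-\bar\mu_t)^2\},$$
and $\kappa(t)=1+\Lambda_\theta(t)/S(t)$.

THEOREM 2.1. *Under Conditions A and B, let a design follow $\rho$ at a null trend $\theta$. Then $\kappa(t)\ge0$ and*
$$T_{\lfloor nt\rfloor}\xrightarrow{D}\big|\sqrt{\kappa(t)}\,Z+W\big|^2,$$
*where $Z\sim N(0,I_{K-1})$ and $W$ is independent of $Z$. Consequently,*
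$$\liminf_{n\to\infty}P(T_{\lfloor nt\rfloor}>c_\alpha)\ge P(\kappa(t)\chi^2_{K-1}>c_\alpha).\tag{2.5}$$
*For a design that is efficient at $\theta$, $W=0$ and the rejection probability converges to the right side of (2.5).*

THEOREM 2.2. *Under Conditions A and B, the guarded design has the following properties.*

(i) *It is valid by randomization.*

(ii) *It is efficient at a trend $\boldsymbol\theta$ whenever there is a $t_1\in[0,1]$ such that $\Lambda_{\theta_1}\le0$ on $(0,t_1]$, and either $t_1=1$ or $\theta_1(t_1),\dots,\theta_K(t_1)$ are not all equal.*

Part (ii) includes all constant trends, for every target. At null trends it cannot be improved: if $\Lambda_\theta(t)>0$ for some $t$, then by (2.5) no design that is valid by randomization follows $\rho$ at $\theta$.

THEOREM 2.3. *Assume Conditions A and B. Let $\Theta_0\subset\Theta$ be convex and fix $\alpha\in(0,1)$. The following statements are equivalent.*

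(a) *For all $\theta,\theta^*\in\Theta_0$ with $\mu(\theta)\ne\mu(\theta^*)$,*
$$s(\theta)+2\,\frac{b(\theta)-b(\theta^*)}{\mu(\theta)-\mu(\theta^*)}\le1.\tag{2.6}$$

(b) *There is a design that, at every null trend with values in $\Theta_0$, follows $\rho$ and satisfies $\limsup P(T_n>c_\alpha)\le\alpha$.*

(c) *There is a design that is valid by randomization and efficient at every trend with values in $\Theta_0^K$.*

We call a target satisfying (2.6) *trend-proof* on $\Theta_0$.

REMARK 2.1. The guard costs no local power in a stable population. At a constant null trend, $N_{n,k}/n\to1/K$. Le Cam's third lemma then gives $T_n$ the same noncentral limit, under constant $h$, as with complete randomization.

EXAMPLE 1 (*Standard targets*). Table 1 applies (2.6) to the six targets considered by Hu, Zhang and He (2009) in their Examples 2 and 3. For binary responses, $p=1-q$ is the success probability, $b=apq$ and $s=a^2pq$. For $N(\mu,\tau^2)$ responses and $w=\tau^\gamma\mu^\beta$,
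$$a'(\xi-\theta)=\gamma\,\frac{(Y-\mu)^2-\tau^2}{2\tau^2}+\beta\,\frac{Y-\mu}{\mu}.$$
The conclusions do not depend on $K$.

TABLE 1
*Sets on which the standard targets are trend-proof*

| Response | Target | $w$ | $b$ | $s$ | Trend-proof on |
|---|---|---|---|---|---|
| Binary | Urn | $1/q$ | $p$ | $p/q$ | no nondegenerate interval |
| Binary | Rosenberger et al. (2001) | $\sqrt p$ | $q/2$ | $q/(4p)$ | exactly $p\ge1/9$ |
| Binary | Neyman | $\sqrt{pq}$ | $1/2-p$ | $1/(4pq)-1$ | exactly $pq\ge1/16$ |
| Normal | Neyman | $\tau$ | $0$ | $1/2$ | the whole space |
| Normal | $D_A$-optimal | $\tau^{4/3}$ | $0$ | $8/9$ | the whole space |
| Normal, $\mu>0$ | Zhang and Rosenberger (2006) | $\tau/\sqrt\mu$ | $-\tau^2/(2\mu)$ | $1/2+\tau^2/(4\mu^2)$ | no open set |

In the last row, $b$ varies with $\tau$ at fixed $\mu$, so the quotient in (2.6) is unbounded above.

EXAMPLE 2 (*Urn allocation*). For $w=1/q$ and $\bar p=\int_0^1p$, we obtain $\Lambda_p(1)=\int_0^1(p-\bar p)^2/q$ and
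$$\kappa(1)=\frac{1-\bar p}{\bar p}\int_0^1\frac{p(x)}{1-p(x)}\,dx .$$
This is the mean of the odds divided by the odds of the mean. It exceeds one unless $p$ is almost everywhere constant. So every design that follows the urn target has an inflated level under every such trend.

If $p$ changes halfway from $0.6$ to $0.8$, the bound (2.5) for a nominal 5% test with $K=2$ is 7.1%. For a change from $0.5$ to $0.9$ it is 18%. The Appendix shows that the two-treatment ERADE with this target and randomization parameter at most $1/2$ is efficient at every null trend. These values are therefore its limiting levels.

**3. Optimal trend-proof allocation.** Inequality (2.6) limits how strongly a target can favor the better treatment. For one-parameter families with $Y=\xi$, (2.1) shows that the gain in mean response over equal allocation is
$$a(\bar\mu)\,K^{-1}\sum_k(\mu_k-\bar\mu)^2$$
up to terms of third order, where $\bar\mu=K^{-1}\sum_k\mu_k$. We therefore want $a$ as large as possible. Although (2.6) links different parameter values, in the two basic models a single target maximizes $a$ at all of them.

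THEOREM 3.1. *For binary responses with $\Theta=(0,1)$, let*
$$w^*(p)=\frac1{(1+\sqrt{1-p})^2}.\tag{3.1}$$
*For normal responses with known variance $\tau^2$ and $\Theta=\mathbb R$, let $w^*(\mu)=e^{\mu/\tau}$. In either case, the weight target $\rho^*$ given by $w^*$ is trend-proof on $\Theta$. Every target $\rho$ that satisfies Condition B and is trend-proof on $\Theta$ has*
$$a\le(\log w^*)'\quad\text{on }\Theta .$$
*If $\rho$ is also a weight target, then $\sum_k\rho_k\mu_k\le\sum_k\rho_k^*\mu_k$ at every point of $\Theta^K$.*

For two binary treatments, (3.1) gives
$$\rho_1^*=\frac{(1+\sqrt{q_2})^2}{(1+\sqrt{q_1})^2+(1+\sqrt{q_2})^2}.$$

EXAMPLE 3 (*The UK ECMO trial*). Hu, Zhang and He (2009) illustrated the ERADE with $p_1=65/93$, $p_2=38/92$ and $n=185$. At these values, equal allocation corresponds to about 82 deaths. The urn proportion $0.66$ corresponds to about 74, and $\rho_1^*=0.565$ to about 79. By Theorem 3.1, no weight target that is trend-proof on $(0,1)$ does better than $\rho^*$.

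**4. Estimation for arbitrary patient sequences.** If a design follows $\rho$, then $\bar Y_{n,k}$ converges to $\int\rho_k\mu_k/\int\rho_k$, where $\mu_k=\mu(\theta_k)$. For a two-level trend, this differs from $\int\mu_k$ whenever both $\rho_k$ and $\mu_k$ change. A design that protects the sample means must therefore give up following its target under some trends. We now show that it need not give up efficiency in a stable population.

*The strictly guarded design.* For $r\ge2$, put $\bar\pi_r=(r-1)^{-1}\sum_{j=2}^r\pi_j$ and
$$\hat y_{j,k}=\frac1{L\pi_{j,k}}\sum_{i\in B_j}X_{i,k}Y_i,\qquad \hat C_{r,k}=L\sum_{j=2}^r(\pi_{j,k}-\bar\pi_{r,k})\hat y_{j,k}.$$
Use the basic rule until the first $r\ge2$ at which either $|\hat C_r|>n^{9/20}$ or the proposed $\pi_{r+1}$ satisfies $|\pi_{r+1}-\pi_2|>L^{-1/4}$. From then on, assign patients independently with probability vector $\bar\pi_r$.

THEOREM 4.1. *Assume Conditions A and B, where symmetry may be dropped.*

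(i) *The strictly guarded design is efficient at every constant trend.*

(ii) *Let $\xi_{i,k}$ be any fixed potential responses with $\max|\xi_{i,k}|\le\ell^2$. The trial can be coupled with one that, given $\pi_2$, assigns all $n$ patients independently with probability vector $\pi_2$, so that the arm means of the two trials differ by $o_P(n^{-1/2})$.*

(iii) *In the setting of (ii), let $y_{i,k}=\iota'\xi_{i,k}$ have mean $\bar y_k$ and variance $S_k^2$ over $i\le n$. Let $\hat S_k^2$ be the sample variance in arm $k$, and $z_{\alpha/2}$ the upper $\alpha/2$ normal point. If $k\neq l$ and $S_k^2,S_l^2\ge c_0>0$, then*
$$\bar Y_{n,k}-\bar Y_{n,l}\pm z_{\alpha/2}\big(\hat S_k^2/N_{n,k}+\hat S_l^2/N_{n,l}\big)^{1/2}$$
*covers $\bar y_k-\bar y_l$ with probability at least $1-\alpha-o(1)$, uniformly over these arrays.*

Part (iii) is the classical conservative guarantee for nonadaptive randomized experiments, which goes back to Neyman; see Li and Ding (2017). It allows arbitrary drift and arbitrary variation of the treatment effect.

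**5. Concluding remarks.** For every target satisfying Condition B, efficiency in a stable population is compatible with model-free validity of the standard analysis. If the design must also deliver its target in a drifting population, validity of the ordinary test is possible exactly under (2.6).

Three limitations should be noted. First, Theorem 2.1 concerns designs that follow the target. A rule based on cumulative means need not do so under a trend, and then its level requires a separate calculation. Second, the testing results concern equality of all treatments and the unadjusted statistic at a prespecified time. Stratified and rerandomization tests remain available when (2.6) fails. Third, the group size and thresholds were chosen for the proofs. We have not studied their finite-sample performance, and they would need calibration before use.

## APPENDIX: PROOFS

We write $\tilde O(x)$ for $O(\ell^Cx)$, with constants that do not depend on $n$, on the group or on a fixed response sequence. "With high probability" means with probability tending to one, simultaneously for all groups concerned. For $i\in B_j$, let $\varepsilon_i=X_i-\pi_j$. We repeatedly use
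$$L/n\le L^{-3/2},\qquad \tilde O\big(L+nL^{-3/2}+\sqrt J\big)=o(\sqrt n).\tag{A.1}$$
The martingale central limit theorem is used in the form of Hall and Heyde (1980), Corollary 3.1. Its Lindeberg condition will always be immediate from moment bounds.

LEMMA A.1. *The basic rule is efficient at every trend. Symmetry of $\rho$ is not needed.*

PROOF. Fix $f$ and $h$, and work under $\boldsymbol\theta^n$. Call $B_j$ *ordinary* if $((j-1)L/n,jL/n]$ contains no break point of $\boldsymbol\theta$, $h$ or $f$. All but $O(1)$ groups are ordinary. Put $\vartheta_j=\boldsymbol\theta^n(jL/n)$, $f_j=f(jL/n)$ and
$$\zeta_{j,k}=n_{j,k}^{-1}\sum_{i\in B_j}X_{i,k}\{\xi_i-\theta^n_k(i/n)\}.$$
Let $\mathcal H_j$ be generated by the earlier groups and the assignments in $B_j$. Given $\mathcal H_j$, the responses in $B_j$ are independent with uniformly bounded exponential moments. Since $\pi_{j,k}\ge1/\ell$, the inequalities of Hoeffding and Bernstein give, with high probability,
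$$M_j=\tilde O(L^{1/2}),\qquad n_{j,k}\ge L/(2\ell),\qquad \zeta_{j,k}=\tilde O(L^{-1/2}).\tag{A.2}$$

In an ordinary group, $\hat\theta_{j,k}=\vartheta_{j,k}+\zeta_{j,k}+O(L/n)$. Given $\mathcal H_j$, the $\zeta_{j,k}$ are independent and centered, with covariances $\{V(\vartheta_{j,k})+O(L/n)\}/n_{j,k}$. Let
$$Q_j=\tfrac12\sum_{k,l}\partial_k\partial_l\rho(\vartheta_j)[\zeta_{j,k}\zeta_{j,l}'].$$
On (A.2), the bias correction in (2.2) equals $E(Q_j\mid\mathcal H_j)+\tilde O(L^{-3/2})$. Taylor's formula therefore gives
$$\tilde\rho_j=\rho(\vartheta_j)+\sum_k\partial_k\rho(\vartheta_j)\zeta_{j,k}+Q_j-E(Q_j\mid\mathcal H_j)+\tilde O(L^{-3/2}).\tag{A.3}$$
In particular, the default is not used after an ordinary group, and
$$\pi_{j+1}=\rho(\vartheta_j)+\tilde O(L^{-1/2}),\qquad n_{j+1}=L\tilde\rho_j+M_{j+1}-M_j .$$

Let $\mathcal J$ consist of those $j$, $1<j<J$, for which $B_{j-1},B_j,B_{j+1}$ are ordinary. Approximating $f$ and the target by constants within groups,
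$$\sqrt nA_n(f)=\sum_{j\in\mathcal J}f_j\{n_{j+1}-L\rho(\vartheta_j)\}+O(L)=L\sum_{j\in\mathcal J}f_j\{\tilde\rho_j-\rho(\vartheta_j)\}+O(L).$$
The second equality is summation by parts, since $f$ has bounded variation and $M_j=O(L)$.

For $j\in\mathcal J$ we have $n_j/L=\rho(\vartheta_j)+\tilde O(L^{-1/2})$ with high probability, and this event is $\mathcal H_j$-measurable. Insert (A.3), and replace $L/n_{j,k}$ by $1/\rho_k(\vartheta_j)$ in the linear term. Multiply the replacement error and $L\{Q_j-E(Q_j\mid\mathcal H_j)\}$ by the indicator of that event. They become martingale differences with second moments $\tilde O(1)$. By (A.1),
$$A_n(f)=n^{-1/2}\sum_{j\in\mathcal J}f_j\sum_k\frac{\partial_k\rho(\vartheta_j)}{\rho_k(\vartheta_j)}\sum_{i\in B_j}X_{i,k}\{\xi_i-\theta_k^n(i/n)\}+o_P(1).$$
The covariances of the group terms given $\mathcal H_j$ sum to $\int f^2\Sigma(\boldsymbol\theta)+o_P(1)$. The martingale central limit theorem completes the proof. $\square$

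LEMMA A.2. *Let the responses be a fixed sequence with $\max_i|\xi_i|\le\ell^2$. Suppose that $\pi_1,\dots,\pi_R$ come from the basic rule, where $R\le J+1$ is nonrandom and $\bar\theta_j\in\Theta_n$ for $j<R$. With high probability, $B_j$ is quiet for $j\le\min(R,J)$, and $\pi_j=u+\tilde O(L^{-1/2})$ for $j\le R$. For nonrandom $\omega_j=\tilde O(1)$,*
$$\sum_{j<R}\omega_jL(\pi_{j+1}-u)=\sum_{j<R}\omega_j\sum_{i\in B_j}(\phi_i-1)\varepsilon_i+o_P(\sqrt n).\tag{A.4}$$

PROOF. Put $\delta_{j,k}=\hat\theta_{j,k}-\bar\theta_j$. Then $n_{j,k}\delta_{j,k}=\sum_{i\in B_j}\varepsilon_{i,k}(\xi_i-\bar\theta_j)$. Hoeffding's inequality and $\pi_{j,k}\ge1/\ell$ give $M_j=\tilde O(L^{1/2})$ and $\delta_{j,k}=\tilde O(L^{-1/2})$ with high probability. So the groups are quiet. For $j<R$, the choice of $\Theta_n$ gives $\tilde\rho_j=u+\tilde O(L^{-1/2})$. The default is therefore not used, the bound on $\pi_j$ follows, and
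$$n_j=Lu+\tilde O(L^{1/2}).\tag{A.5}$$

At a point $(\theta,\dots,\theta)$, and for any symmetric matrix $C$,
$$\sum_k\partial_k\partial_k\rho[C]=0,\qquad \sum_{k,l}\partial_k\partial_l\rho[C]=0.\tag{A.6}$$
Indeed, each of these vectors has equal coordinates by symmetry, and its coordinates sum to zero. By (A.5) and (A.6), the bias correction in (2.2) is $\tilde O(L^{-3/2})$.

Since $\sum_{i\in B_j}\phi_i=0$, we have $\sum_k(e_k-u)n_{j,k}a(\bar\theta_j)'\delta_{j,k}=\sum_{i\in B_j}\phi_i\varepsilon_i$. Expanding $\rho$ at $(\bar\theta_j,\dots,\bar\theta_j)$ and using (2.1),
$$L(\tilde\rho_j-u)=\sum_{i\in B_j}\phi_i\varepsilon_i+\sum_k\Big(\frac LK-n_{j,k}\Big)(e_k-u)a(\bar\theta_j)'\delta_{j,k}+\frac L2\sum_{k,l}\partial_k\partial_l\rho[\delta_{j,k}\delta_{j,l}']+\tilde O(L^{-1/2}).\tag{A.7}$$

Condition on the earlier groups and on a value of $n_j$ satisfying (A.5). The arms then form a uniformly random partition of $B_j$ with the given sizes. Let $\hat V_j$ be the empirical covariance of $\xi$ in $B_j$. The formulas for sampling without replacement give $E\delta_{j,k}=0$ and
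$$E\delta_{j,k}\delta_{j,l}'=\frac L{L-1}\Big(\frac{1\{k=l\}}{n_{j,k}}-\frac1L\Big)\hat V_j=\frac{K1\{k=l\}-1}L\,\hat V_j+\tilde O(L^{-3/2}).$$
Also $E|\delta_{j,k}|^4=\tilde O(L^{-2})$, because Hoeffding's (1963) inequality holds without replacement.

Thus the second term on the right of (A.7) has conditional mean zero. By (A.6), the third has conditional mean $\tilde O(L^{-1/2})$. Both have conditional second moments $\tilde O(1)$. Restricted to (A.5) and summed with weights $\omega_j$, they give a martingale with variance $\tilde O(J)$ plus $\tilde O(JL^{-1/2})$. Now (A.4) follows from (A.1) and $M_j=\sum_{i\in B_j}\varepsilon_i$. $\square$

In the next two proofs, let
$$U_m=\sum_{i\le m}(X_i-u)(Y_i-\bar Y_m),\qquad\text{so that}\qquad T_m=\sum_k\frac{U_{m,k}^2}{N_{m,k}\hat\sigma_m^2}.$$

PROOF OF THEOREM 2.1. Put $m=\lfloor nt\rfloor$, $f=(\mu-\bar\mu_t)1_{[0,t)}$, $\psi_1=\iota1_{[0,t)}$ and $\psi_2=fa$. Define $G_n=(G_{n,1}',G_{n,2}')'$ by
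$$G_{n,r}=n^{-1/2}\sum_i(X_i-u)\,\psi_r(i/n)'\{\xi_i-\theta(i/n)\},\qquad r=1,2 .$$
Since the design follows $\rho$,
$$n^{-1}\sum_ig(i/n)X_i\xrightarrow{P}u\int g\qquad\text{for all real }g\in\mathcal P.\tag{A.8}$$
Condition on $X_i$ before revealing $\xi_i$. The martingale central limit theorem and (A.8) give $G_n\xrightarrow{D}G\sim N(0,C)$, with blocks $C_{rr'}=\Gamma\int\psi_r'V\psi_{r'}$.

Moreover, $\sum_{i\le m}(X_i-u)=O_P(\sqrt n)$ and $\bar Y_m\to\bar\mu_t$ in probability. Hence
$$U_m/\sqrt n=G_{n,1}+A_n(f)+o_P(1),\tag{A.9}$$
where $A_n(f)$ is centered at $u$. Take a subsequence along which $(G_n,A_n(f))$ converges in law to some $(G,A)$.

For $z=(z_1',z_2')'\in\mathbb R^{2K}$, consider the perturbation
$$h_k=V\sum_{r=1}^2\{z_r'(e_k-u)\}\psi_r .$$
The assignment probabilities cancel from the likelihood ratio, and the natural parameter has derivative $V^{-1}$ with respect to $\theta$. By Taylor's formula and (A.8), the log-likelihood ratio is $z'G_n-z'Cz/2+o_P(1)$. By (2.1),
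$$n^{-1/2}\sum_if(i/n)\{\rho(\boldsymbol\theta^n(i/n))-u\}\to C_{21}z_1+C_{22}z_2 .$$

Let $\varphi$ be the characteristic function of the limit law in Definition 2.1. For $x\in\mathbb R^K$, put $\tilde x=(0',x')'$. Le Cam's third lemma gives
$$E\exp(\mathrm ix'A+z'G-z'Cz/2)=\varphi(x)\exp(\mathrm i\tilde x'Cz).$$
Both sides are entire in $z$. Substituting $z=\mathrm i(y-\tilde x)$ with $y\in\mathbb R^{2K}$ yields
$$E\exp\{\mathrm ix'(A-G_2)+\mathrm iy'G\}=\varphi(x)e^{x'C_{22}x/2}\,e^{-y'Cy/2}.$$
So $W_0=A-G_2$ is independent of $G$, and its law does not depend on the subsequence. Since $C_{22}=\int f^2\Sigma$, an efficient design has $W_0=0$.

By (A.9), $U_m/\sqrt n\xrightarrow{D}G_1+G_2+W_0$, where
$$\operatorname{Var}(G_1+G_2)=\Gamma\int_0^t(v+2fb+f^2s)=\kappa(t)S(t)\Gamma .$$
All these vectors are orthogonal to $u$, and $K\Gamma$ is the projection onto $u^\perp$. Also $N_{m,k}\hat\sigma_m^2/n\to S(t)/K$ in probability. This proves the stated limit, with $W=\{K/S(t)\}^{1/2}W_0$ expressed in an orthonormal basis of $u^\perp$. Finally, (2.5) follows by conditioning on $W$, because a noncentral chi-square variable is stochastically larger than a central one. $\square$

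PROOF OF THEOREM 2.2. (i) Choose any admissible response sequence for each $n$. Let $R$ be the first $r\le J$ with $\bar\theta_r\notin\Theta_n$ or $\Delta_r>n/\ell$, and let $R=J+1$ if there is none. These conditions involve only the responses, so $R$ is nonrandom. By Lemma A.2, the guarded design agrees with high probability with the design that uses (2.2) through $B_R$ and then uses $\bar\pi=R^{-1}\sum_{j\le R}\pi_j$. We analyze the latter, writing $\pi_{(i)}$ for the probability vector of patient $i$.

Let $m=\lfloor nt\rfloor$ and $r=\min(R,\lfloor m/L\rfloor)$. We claim that
$$\sum_{i\le m}(\pi_{(i)}-u)(Y_i-\bar Y_m)=L\sum_{j\le r}(\pi_j-u)g_{j,r}+\tilde O(L).\tag{A.10}$$
If $r=R$, the left side and the first term on the right both equal $\sum_{i\le RL}(\pi_{(i)}-\bar\pi)Y_i$. If $r<R$, then $m-rL<L$ and $\bar Y_m-\bar Y_{rL}=\tilde O(L/m)$, which again gives (A.10).

Apply (A.4) with $\omega_j=g_{j+1,r}$ for $j<r$ and $\omega_j=0$ otherwise. Since $\pi_1=u$,
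$$U_m=\sum_{i\le m}c_i\varepsilon_i+o_P(\sqrt n),$$
where the coefficients are nonrandom:
$$c_i=\begin{cases}Y_i-\bar Y_m+(\phi_i-1)g_{j+1,r},& i\in B_j,\ j<r,\\ Y_i-\bar Y_m,&\text{otherwise.}\end{cases}$$
Using $\sum_{i\in B_j}\phi_i=0$ and $\sum_{j\le r}g_{j,r}=0$, we obtain the identity
$$\sum_{i\le m}c_i^2=m\hat\sigma_m^2+\Delta_r+2L(\bar Y_{rL}-\bar Y_m)g_{1,r}.$$

For $r\ge2$ we have $\Delta_{r-1}\le n/\ell$. Also $\bar Y_{rL}-\bar Y_{(r-1)L}=\tilde O(1/r)$ and $\hat b_j,\hat s_j=\tilde O(1)$ for $j<R$, so $\Delta_r-\Delta_{r-1}=\tilde O(L)$. As $\Delta_1=0$, in all cases
$$\kappa_n:=\sum_{i\le m}c_i^2\big/(m\hat\sigma_m^2)\le1+o(1).$$

Take any subsequence along which $\kappa_n\to\kappa_0\in[0,1]$. We have $c_i=\tilde O(1)$, and $\max_i|\pi_{(i)}-u|\to0$ in probability by Lemma A.2. Hence $U_m/(m\hat\sigma_m^2)^{1/2}\xrightarrow{D}N(0,\kappa_0\Gamma)$ and $N_{m,k}/m\to1/K$ in probability. Thus $T_m\xrightarrow{D}\kappa_0\chi^2_{K-1}$. The response sequences were arbitrary, so (i) follows.

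(ii) Run the basic rule under $\boldsymbol\theta^n$. By Lemma A.1, it suffices to show that with high probability (2.4) never occurs.

By (A.2), every $\bar\theta_j$ is within $o(1)$ of a fixed compact convex subset of $\Theta$, and so belongs to $\Theta_n$. Further, $L^{-1}\sum_{i\in B_j}\xi_i\xi_i'$ is within $L^{-1/4}$ of its mean given $\mathcal H_j$, with high probability. Indeed, an eighth-moment bound gives failure probability $O(L^{-2})$ per group, and $JL^{-2}\to0$. In particular, all $\hat b_j$, $\hat s_j$ and $g_{j,r}$ are bounded.

Suppose that $B_j$ is ordinary and quiet. By (A.2), $\bar\theta_j$ and all the $\theta_k^n(i/n)$, $i\in B_j$, are within $O(L^{-1/4})$ of $\theta_1(jL/n)$. Hence $\iota'\bar\theta_j$, $\hat b_j$ and $\hat s_j$ are within $O(L^{-1/4})$ of the values of $\mu$, $b$ and $s$ at $\theta_1(jL/n)$.

If $B_1,\dots,B_r$ are all quiet, it follows that $\bar Y_{rL}=\bar\mu_{rL/n}+O(L^{-1/4}+1/r)$, with $\bar\mu$ computed from $\theta_1$. Substitution in (2.3) gives, uniformly in such $r$,
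$$\Delta_r=n\Lambda_{\theta_1}(rL/n)+O(nL^{-1/4}).$$

If $t_1<1$, right-continuity and (A.2) show that the first group with $(j-1)L\ge nt_1$ is not quiet. So in either case only $rL/n\le t_1+2L/n$ need be considered. The function $\Lambda_{\theta_1}$ is Lipschitz, because $|d\bar\mu_t/dt|=O(1/t)$. Therefore $\Delta_r\le O(nL^{-1/4})<n/\ell$ for all these $r$. $\square$

PROOF OF THEOREM 2.3. Assume (a), and let $\theta$ be a null trend in $\Theta_0$. Since $\mu(\Theta_0)$ is an interval, there is a $\theta^*\in\Theta_0$ with $\mu(\theta^*)=\bar\mu_t$. By (2.6), at every time,
$$2\{b-b(\theta^*)\}(\mu-\bar\mu_t)+(s-1)(\mu-\bar\mu_t)^2\le0 .$$
Integration over $[0,t]$ gives $\Lambda_\theta(t)\le0$. Now (c) follows from Theorem 2.2 with $t_1=1$.

Assume (c). Under a null trend, the responses can be generated before the assignments. With probability tending to one, they satisfy $\max_i|\xi_i|\le\ell^2$ and $\hat\sigma_n^2\ge S(1)/2$. Conditioning on them gives (b).

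Assume (b). By (2.5), $\Lambda_\theta(1)\le0$ for every null trend in $\Theta_0$. Take the trend equal to $\theta$ on $[0,\epsilon)$ and to $\theta^*$ afterwards, and put $D=\mu(\theta)-\mu(\theta^*)$. The inequality becomes
$$\epsilon(1-\epsilon)\big[2\{b(\theta)-b(\theta^*)\}D+\{(1-\epsilon)s(\theta)+\epsilon s(\theta^*)-1\}D^2\big]\le0 .$$
Divide by $\epsilon D^2$ and let $\epsilon\to0$ to obtain (a). $\square$

PROOF OF THE CLAIM IN EXAMPLE 2. Let $F_{m,k}$ count the failures on arm $k$, and put $D_m=F_{m,1}-F_{m,2}$. The ERADE uses $\hat q_k=(F_{m,k}+1/2)/(N_{m,k}+1)$ and $\hat\rho_1=\hat q_2/(\hat q_1+\hat q_2)$. When $N_{m,k}/m>\hat\rho_k$, it assigns arm $k$ with probability $\hat\rho_k$ times the randomization parameter.

We have $|N_{m,k}\hat q_k-F_{m,k}|<1/2$. So $D_m\ge1$ implies $N_{m,1}\hat q_1>N_{m,2}\hat q_2$, that is, $N_{m,1}/m>\hat\rho_1$. Arm 1 then has probability at most $1/\{2(1+\hat q_1)\}$. The case $D_m\le-1$ is symmetric.

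Work under a local perturbation of a null trend. Failure probabilities are bounded below, so with probability tending to one $\hat q_k\ge c/\ell^2$ at all times, for some $c>0$. This is automatic when $N_{m,k}\le\ell^2$, and follows from a binomial tail bound otherwise.

While this bound holds, and after the fixed initial phase, $|D_m|$ has drift at most $-c'/\ell^2$ whenever it is nonzero. Its increments are bounded by one. For small $c''>0$, the conditional mean of $\exp(c''|D_m|/\ell^2)$ therefore increases by at most a constant per step. Markov's inequality and a union bound give $\max_m|D_m|=O_P(\ell^3)$.

With parameters evaluated at time $i/n$,
$$D_i-D_{i-1}=(q_1+q_2)(X_{i,1}-\rho_1)-\{X_{i,1}(Y_i-p_1)-X_{i,2}(Y_i-p_2)\}.$$
Multiply by $f/(q_1+q_2)$ and sum by parts. Up to $o_P(1)$, the first coordinate of $A_n(f)$ is then a martingale with limiting variance $\int f^2p/(4q)=\int f^2\Sigma_{11}$. $\square$

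PROOF OF THEOREM 3.1. In the binary case, $w^*$ gives
$$b^*(p)=\sqrt q-q,\qquad s^*(p)=\frac{1-\sqrt q}{1+\sqrt q},\qquad s^*(p)+\frac{2b^*(p)}p=1 .$$
The function $b^*$ is concave on $[0,1]$ and vanishes at $0$. Its chords through $p$ therefore have slope at most $b^*(p)/p$, which proves (2.6).

Now let $\rho$ be trend-proof on $(0,1)$ and fix $p$. For $x<p/2$, (2.6) at the pair $(x,p)$ gives
$$b(x)^2\le x\{1+4(|b(x)|+|b(p)|)/p\}.$$
Hence $b(x)\to0$ as $x\to0$. Letting $x\to0$ in (2.6) at the pair $(p,x)$ gives $b(p)^2/(pq)+2b(p)/p\le1$. Equivalently, $\{b(p)+q\}^2\le q$. So $b\le b^*$, which is the claimed bound on $a$.

In the normal case, $w^*$ has constant $b$ and $s=1$, so (2.6) holds. For any trend-proof target, (2.6) at $(x,0)$ gives $b(x)^2/\tau^2\le1+2(|b(x)|+|b(0)|)$ when $|x|\ge1$. Thus $b$ is bounded. Letting $x\to\infty$ in (2.6) at $(\mu,x)$ gives $s(\mu)\le1$, and hence $a\le1/\tau$.

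For a weight target, the bound on $a$ says that $w^*/w$ is nondecreasing. Thus $\rho_k^*/\rho_k$ is nondecreasing in $\mu_k$. Its covariance with $\mu_k$, when $k$ has law $\rho$, is therefore nonnegative. This is the last assertion. $\square$

PROOF OF THEOREM 4.1. Let $R$ be the group after which adaptation stops, with $R=J$ if it never does. Every patient after $B_1$ has $|\pi_{(i)}-\pi_2|\le L^{-1/4}$. Let $y^\circ_{j,k}$ be the conditional mean of $\hat y_{j,k}$ given the earlier groups. Define $C_{r,k}$ like $\hat C_{r,k}$, with $y^\circ_{j,k}$ in place of $\hat y_{j,k}$. Then
$$\hat C_{r,k}-C_{r,k}=L\sum_{j=2}^r(\pi_{j,k}-\pi_{2,k})(\hat y_{j,k}-y^\circ_{j,k})-(\bar\pi_{r,k}-\pi_{2,k})L\sum_{j=2}^r(\hat y_{j,k}-y^\circ_{j,k}).$$
Both sums are martingales, and $L\hat y_{j,k}$ has conditional variance $\tilde O(L)$. In the settings of both (i) and (ii), Doob's inequality gives
$$\max_{r\le R}|\hat C_r-C_r|=\tilde O_P(L^{-1/4}\sqrt n)=\tilde O_P(n^{2/5}).\tag{A.11}$$

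(i) Under a local perturbation of a constant trend, $y^\circ_{j,k}=\mu(\theta_k)+O(n^{-1/2})$. Hence $C_r=O(L^{-1/4}\sqrt n)$, and (A.11) gives $\max_{r\le R}|\hat C_r|=o_P(n^{9/20})$. By (A.2), all proposed vectors $\pi_j$, $j\ge2$, equal $\rho(\boldsymbol\theta)+\tilde O(L^{-1/2})$ with high probability. So adaptation does not stop, and Lemma A.1 applies.

(ii) Given $B_1$, let $X_1^*,\dots,X_n^*$ be independent with probability vector $\pi_2$. For $i>L$, couple $X_i^*$ maximally with $X_i$, conditionally on the past. They then differ with conditional probability $O(L^{-1/4})$. In all, $O_P(n^{9/10})$ assignments differ.

Put $z_{i,k}=y_{i,k}-\bar y_k$, and consider $\sum_i(X_{i,k}-X_{i,k}^*)z_{i,k}$. The first group contributes $\tilde O(L)$. The martingale part of the remaining sum has variance $\tilde O(n^{9/10})$. Since $\sum_{i>L}z_{i,k}=\tilde O(L)$, its predictable part is
$$\sum_{i>L}(\pi_{(i),k}-\pi_{2,k})z_{i,k}=\sum_{i>L}(\pi_{(i),k}-\bar\pi_{R,k})z_{i,k}+\tilde O(L)=C_{R,k}+\tilde O(L).$$
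Here $C_2=0$. For $R>2$, we have $|\hat C_{R-1}|\le n^{9/20}$ and $C_R-C_{R-1}=\tilde O(L)$. With (A.11), this gives
$$\sum_i(X_{i,k}-X^*_{i,k})z_{i,k}=\tilde O_P(n^{9/20}).$$

In both trials the arm sizes exceed $n/(2\ell)$ with probability tending to one, and they differ by $O_P(n^{9/10})$. Also $\sum_iX^*_{i,k}z_{i,k}=\tilde O_P(\sqrt n)$. The arm means therefore differ by $\tilde O_P(n^{-11/20})$, which proves (ii).

(iii) By (ii), $\sqrt n$ times the estimation error equals
$$n^{-1/2}\sum_i\Big(\frac{X^*_{i,k}z_{i,k}}{\pi_{2,k}}-\frac{X^*_{i,l}z_{i,l}}{\pi_{2,l}}\Big)+o_P(1).$$
Given $B_1$, this sum has independent terms of size $\tilde O(n^{-1/2})$ and mean zero. Its variance is
$$\Omega-n^{-1}\sum_i(z_{i,k}-z_{i,l})^2\le\Omega,\qquad \Omega=S_k^2/\pi_{2,k}+S_l^2/\pi_{2,l}\ge2c_0 .$$
The two trials differ in only $O_P(n^{9/10})$ assignments, so $n(\hat S_k^2/N_{n,k}+\hat S_l^2/N_{n,l})/\Omega\to1$ in probability.

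Along any sequence of arrays and values of $\pi_2$, Lindeberg's theorem shows that every subsequential limit of the sum divided by $\sqrt\Omega$ is centered normal with variance at most one. The uniform coverage bound follows. $\square$
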